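\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\bar{\mathbb{C}}^+}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Rank Criterion for Functional ODE Observers of Linear Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaiswal, Berger and Tomar proved that a linear time-invariant descriptor system, not necessarily regular, has a functional ODE observer whenever its coefficients satisfy two rank conditions. We give a short, self-contained proof that involves no decomposition of the system. The rank conditions yield one matrix identity, and applying this identity to the derivatives of a trajectory yields the observer. The reduced order of the original design is recovered as a corollary. We also show that the two conditions are necessary, provided that the observer is required, as in the original definition, to keep a zero initial error at zero.
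\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the linear time-invariant descriptor system
\begin{subequations}\label{sys}
\begin{align}
E\dot x(t)&=Ax(t)+Bu(t),\label{sysa}\\
y(t)&=Cx(t),\\
z(t)&=Kx(t),
\end{align}
\end{subequations}
with $E,A\in\R^{m\times n}$, $B\in\R^{m\times l}$, $C\in\R^{p\times n}$ and $K\in\R^{r\times n}$. The pencil $\lambda E-A$ may be singular or rectangular. The input $u$ and the output $y$ are known, and the semistate $x$ is not. A functional ODE observer is a system of ordinary differential equations (ODEs), driven by $u$ and $y$, that estimates the functional vector $z$.

For $E=I$, Darouach \cite{Dar00} characterized observers of order $r$ by two rank conditions; see Fernando \cite[Cor.~2]{Fer26} for their formulation in terms of kernels. For descriptor systems, full state ODE observers are treated in \cite{BR19}, and sufficient conditions for estimating $z$ are given in \cite{Dar12,JGT22}. Jaiswal, Berger and Tomar \cite[Thm.~1]{JBT23} weakened these to the conditions \eqref{H1} and \eqref{H2} below. Their observer has order at most $r$, and its error both decays and stays zero if it starts at zero. Estimators, for which only decay is required, are studied further in \cite{JBT24}.

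The only proof of \cite[Thm.~1]{JBT23} that we know of is the original one. It brings $(E,A,B)$ into a staircase form, splits off the measured part of $z$, and carries the rank conditions through these reductions by repeated block eliminations. It then parametrizes the solutions of the design equations by a generalized inverse, and refers to \cite{JGT22} for the choice of a stable solution. Recent work on nonlinear descriptor systems \cite{ST26} likewise reduces the system first and then transfers a rank condition.

The contributions of the present paper are the following.
\begin{enumerate}[1)]
\item We prove \cite[Thm.~1]{JBT23}, with the same hypotheses and the same solution concept, without any of these reductions (Theorem~\ref{thm:main}). The point is that the block rows common to the two rank conditions form a derivative array of \eqref{sys}, so they can be applied to a trajectory as they stand. The only lemma needed is proved in a few lines.
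\item We recover the reduced observer order of \cite{JBT23} (Corollary~\ref{cor:order}).
\item We show that \eqref{H1} and \eqref{H2} are also necessary for observers in the sense of Definition~\ref{def:obs} (Theorem~\ref{thm:conv}). A necessary and sufficient criterion was asked for in the conclusion of \cite{JBT23}.
\end{enumerate}
The proof of 1) does not depend on 2) or 3).

The ingredients are classical. Derivative arrays go back to Campbell \cite{Cam87} and have been used for observer design in \cite{BC15}. Lemma~\ref{lem:ext} is a form of Hautus' detectability criterion \cite{Hau70}, phrased as a completion problem in the spirit of \cite{GKS95}. The observer has the same shape as in \cite{Dar00}.

We write $\Cp=\{\lambda\in\mathbb C\mid \operatorname{Re}\lambda\ge0\}$, and call a square matrix or an endomorphism stable if it has no eigenvalue in $\Cp$. A tuple of vectors denotes the column obtained by stacking them. The symbols $\mathscr L^1_{\loc}$ and $\mathcal{AC}_{\loc}$ denote the locally integrable and the locally absolutely continuous functions on $\R$, and ``a.e.'' means almost everywhere.

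\section{Preliminaries and problem statement}

The setting is that of \cite{JBT23}. The behavior $\mathscr B$ of \eqref{sys} consists of all $(x,u,y,z)\in\mathscr L^1_{\loc}$ such that $Ex\in\mathcal{AC}_{\loc}$ and \eqref{sys} holds a.e., with $E\dot x$ read as $\frac{d}{dt}(Ex)$. Collect the known signals in $\eta=(u,y)$. We seek real matrices $N,H,R,M$ defining a system
\begin{equation}\label{obs}
\dot w(t)=Nw(t)+H\eta(t),\qquad \hat z(t)=Rw(t)+M\eta(t),\qquad w(t)\in\R^q,
\end{equation}
of order $q\le r$ with the following properties.

\begin{definition}[{\cite[Def.~1]{JBT23}}]\label{def:obs}
We call \eqref{obs} a functional ODE observer for \eqref{sys} if, for each $(x,u,y,z)\in\mathscr B$, some pair $w\in\mathcal{AC}_{\loc}$, $\hat z\in\mathscr L^1_{\loc}$ solves \eqref{obs} a.e., and the error $e=\hat z-z$ of every such pair satisfies:
\begin{enumerate}[(a)]
\item $\operatorname{ess\,sup}_{[t,\infty)}\|e\|\to0$ as $t\to\infty$;
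\item if $e(0)=0$, then $e=0$ a.e.
\end{enumerate}
\end{definition}

Since $e$ is determined only a.e., the value $e(0)$ refers to its continuous representative, as it does in the proof in \cite{JBT23}. For the observers constructed below, we show that this representative always exists.

We use two elementary facts. First, if real matrices $P,Q$ satisfy $\ker P\subseteq\ker Q$, then $Q=XP$ for some $X$: put $X(Pv)=Qv$ and extend linearly. Second, a distributional solution of $\dot e=Ne$ has the form $e(t)=\exp(Nt)e_0$, because $\exp(-Nt)e$ has derivative zero and is therefore constant.

Let $\mathcal S$ be a subspace of a finite-dimensional real vector space $\mathcal X$. By an eigenvalue of a linear map $f:\mathcal S\to\mathcal X$ we mean a number $\lambda\in\mathbb C$ such that, after complexification, $f(s)=\lambda s$ for some nonzero $s\in\mathcal S+\mathrm i\mathcal S$.

\begin{lemma}\label{lem:ext}
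If $f:\mathcal S\to\mathcal X$ has no eigenvalue in $\Cp$, then it extends to a stable linear map $N:\mathcal X\to\mathcal X$.
\end{lemma}

\begin{proof}
We use induction on $\dim\mathcal X$. If $\mathcal S=\mathcal X$, take $N=f$. Otherwise, apply the induction hypothesis to the restriction $f:f^{-1}(\mathcal S)\to\mathcal S$, and let $N':\mathcal S\to\mathcal S$ be a stable extension of it. If $(f-N')s\in\mathcal S$, then $s\in f^{-1}(\mathcal S)$, and so $(f-N')s=0$. Hence $\mathcal S$ has a complement $\mathcal W$ in $\mathcal X$ that contains $\im(f-N')$. On $\mathcal X=\mathcal S\oplus\mathcal W$, the map
\[
N=\begin{bmatrix}N'&0\\ f-N'&-I\end{bmatrix}
\]
is stable and extends $f$.
\end{proof}

\section{Existence conditions for observer design}

Let $F$ be the matrix with $n$ block rows and $n$ block columns that has $\begin{bmatrix}E&0\end{bmatrix}\in\R^{m\times(n+l)}$ on the diagonal, $\begin{bmatrix}A&B\end{bmatrix}$ on the superdiagonal, and zeros elsewhere. Put
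\[
\mathcal A=\begin{bmatrix}0_{(n-1)m\times n}\\A\end{bmatrix},\qquad
\Theta=\begin{bmatrix}F&\mathcal A&0\\0&E&A\\0&C&0\\0&0&C\end{bmatrix},\qquad
K_0=\begin{bmatrix}0&0&K\end{bmatrix},\qquad
K_1=\begin{bmatrix}0&K&0\end{bmatrix}.
\]
Thus, for $v=(x_1,u_1,\dots,x_n,u_n,a,b)$ with $x_i,a,b\in\R^n$ and $u_i\in\R^l$, we have $K_0v=Kb$, $K_1v=Ka$ and
\begin{equation}\label{rows}
\Theta v=\bigl((Ex_i+Ax_{i+1}+Bu_{i+1})_{i=1}^{n-1},\ \ Ex_n+Aa,\ \ Ea+Ab,\ \ Ca,\ \ Cb\bigr).
\end{equation}
The three matrices of \cite{JBT23} are
\[
\Gamma=\begin{bmatrix}\Theta\\K_0\end{bmatrix},\qquad
\Psi=\begin{bmatrix}\Theta\\K_0\\K_1\end{bmatrix},\qquad
\Omega(\lambda)=\begin{bmatrix}\Theta\\K_1+\lambda K_0\end{bmatrix},
\]
and the two rank conditions are
\begin{align}
\rank\Psi&=\rank\Gamma,\label{H1}\\
\rank\Omega(\lambda)&=\rank\Gamma\quad\text{for all }\lambda\in\Cp.\label{H2}
\end{align}

\begin{theorem}[{\cite[Thm.~1]{JBT23}}]\label{thm:main}
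If \eqref{H1} and \eqref{H2} hold, then \eqref{sys} has a functional ODE observer \eqref{obs}.
\end{theorem}

\begin{proof}
\textbf{Step 1: A matrix identity.}
By \eqref{H1}, $\ker\Gamma=\ker\Psi$. This says that, for $v\in\ker\Theta$, $K_0v=0$ implies $K_1v=0$. Hence
\[
f(K_0v)=-K_1v,\qquad v\in\ker\Theta,
\]
defines a linear map $f:K_0\ker\Theta\to\R^r$. Let $\lambda\in\Cp$ and take kernels over $\mathbb C$. Then $\ker\Gamma=\ker\Psi\subseteq\ker\Omega(\lambda)$, and the inclusion is an equality by \eqref{H2}. So if $v\in\ker\Theta$ and $f(K_0v)=\lambda K_0v$, then $v\in\ker\Omega(\lambda)=\ker\Gamma$, that is, $K_0v=0$. Thus $f$ has no eigenvalue in $\Cp$, and Lemma~\ref{lem:ext} extends it to a stable $N\in\R^{r\times r}$. Since $K_1+NK_0$ vanishes on $\ker\Theta$, there is a real matrix $X$ with
\begin{equation}\label{key}
K_1+NK_0=X\Theta.
\end{equation}

\textbf{Step 2: Evaluation on a trajectory.}
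Let $(x,u,y,z)\in\mathscr B$, and let $D=-\frac{d}{dt}$ act on distributions. Because $Ex\in\mathcal{AC}_{\loc}$, equation \eqref{sysa} gives $EDx+Ax+Bu=0$, and we may apply any power of $D$ to this equation. For
\[
v=(D^{n+1}x,\,D^{n+1}u,\ \dots,\ D^2x,\,D^2u,\ Dx,\ x),
\]
formula \eqref{rows} therefore gives
\[
\Theta v=(0,\ B\dot u,\ -Bu,\ -\dot y,\ y),\qquad K_0v=z,\qquad K_1v=-\dot z.
\]
Partition $X=\begin{bmatrix}X_0&X_1&X_2&X_3&X_4\end{bmatrix}$ according to the five parts of $\Theta v$. Applying \eqref{key} to $v$, we obtain
\begin{equation}\label{zeq}
\dot z=Nz+L\eta+M\dot\eta,\qquad\text{where}\quad
L=\begin{bmatrix}X_2B&-X_4\end{bmatrix},\quad
M=\begin{bmatrix}-X_1B&X_3\end{bmatrix}.
\end{equation}

\textbf{Step 3: The observer.}
Consider the system of order $r$
\begin{equation}\label{ourobs}
\dot w=Nw+(L+NM)\eta,\qquad \hat z=w+M\eta.
\end{equation}
Since $\eta\in\mathscr L^1_{\loc}$, it has a solution $w\in\mathcal{AC}_{\loc}$, $\hat z\in\mathscr L^1_{\loc}$ for every $w(0)$. Every solution satisfies $\dot{\hat z}=N\hat z+L\eta+M\dot\eta$ in the sense of distributions. Subtracting \eqref{zeq} gives $\dot e=Ne$, so $e(t)=\exp(Nt)e_0$ a.e.\ for some $e_0\in\R^r$. This proves (b) and, as $N$ is stable, also (a).
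\end{proof}

The design in \cite{JBT23} can have order less than $r$. This feature is not part of the statement of Theorem~\ref{thm:main}, but it follows by the same method.

\begin{corollary}\label{cor:order}
Let $\Theta_0=\begin{bmatrix}F&\mathcal A\\0&C\end{bmatrix}$ and $\mathcal Z=\begin{bmatrix}0&K\end{bmatrix}\ker\Theta_0\subseteq\R^r$. If \eqref{H1} and \eqref{H2} hold, then \eqref{sys} has a functional ODE observer of order $\dim\mathcal Z$.
\end{corollary}

\begin{proof}
Let the columns of $R$ form an orthonormal basis of $\mathcal Z$. The matrix $(I-RR^\top)\begin{bmatrix}0&K\end{bmatrix}$ vanishes on $\ker\Theta_0$, so it equals $Y\Theta_0$ for some $Y$. Apply this identity to $(D^nx,D^nu,\dots,Dx,Du,x)$, which $\Theta_0$ maps to $(0,-Bu,y)$. We get $(I-RR^\top)z=M_0\eta$ a.e., with $M_0$ independent of the trajectory. If $\mathcal Z=\{0\}$, then $\hat z=M_0\eta$ is an observer of order zero, so assume $\mathcal Z\ne\{0\}$.

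Let $v\in\ker\Theta$ be written as in \eqref{rows}. Both $(x_1,u_1,\dots,x_n,u_n,a)$ and $(x_2,u_2,\dots,x_n,u_n,a,0,b)$ lie in $\ker\Theta_0$. Hence $Ka$ and $Kb$ lie in $\mathcal Z$, on which $R^\top$ is injective, and the same holds after complexification. Replacing $K$ by $R^\top K$ therefore leaves the kernels of $\Gamma$, $\Psi$ and $\Omega(\lambda)$ unchanged. The proof of Theorem~\ref{thm:main} now gives an observer of order $\dim\mathcal Z$ for $R^\top z$, with stable $N$, output $w+M_1\eta$ and error $\exp(Nt)e_0$. The output $\hat z=Rw+(RM_1+M_0)\eta$ then satisfies $\hat z-z=R\exp(Nt)e_0$ a.e. This gives (a) and, as $R$ is injective, also (b).
\end{proof}

\begin{remark}
The order $\dim\mathcal Z$ does not exceed the order $\rank S_{11}$ obtained in \cite{JBT23}. To compare them, use the staircase coordinates and the notation of that paper. Successive block rows of $\Theta_0(x_1,u_1,\dots,x_n,u_n,a)=0$ force $x_n$ and $a$ into the first coordinate block, and the last two block rows then give $a\in\ker C_{11}$. Hence $\dim\mathcal Z\le\dim(K_{11}\ker C_{11})\le\rank S_{11}$.
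\end{remark}

We now turn to necessity. The proof uses an augmented Wong sequence, see \cite{BR13}, and treats the set of errors as a behavior, as in \cite{VW99}.

\begin{theorem}\label{thm:conv}
If a system \eqref{obs} of any order, possibly larger than $r$, has the properties in Definition~\ref{def:obs}, then \eqref{H1} and \eqref{H2} hold.
\end{theorem}

\begin{proof}
\textbf{Step 1: From kernel vectors to trajectories.}
Let $v\in\ker\Theta$ be real and written as in \eqref{rows}. We claim that \eqref{sys} has a smooth solution with
\begin{equation}\label{jet}
x(0)=b,\qquad \dot x(0)=-a,\qquad u(0)=\dot u(0)=0.
\end{equation}
Put $\mathcal V_0=\R^n$ and $\mathcal V_{j+1}=\{\xi\in\R^n\mid A\xi\in E\mathcal V_j+\im B\}$. These subspaces decrease, and they are constant once two consecutive ones agree. By \eqref{rows}, $x_j\in\mathcal V_{j-1}$, $a\in\mathcal V_n$ and $b\in\mathcal V_{n+1}$.

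If $\mathcal V_n\ne\mathcal V_{n-1}$, the dimension has dropped $n$ times. Then $a=b=0$, and the zero solution satisfies \eqref{jet}. Otherwise $x_n\in\mathcal V_n$ and $A\mathcal V_n\subseteq E\mathcal V_n+\im B$, so there are linear maps $G:\mathcal V_n\to\mathcal V_n$ and $J:\mathcal V_n\to\R^l$ with $EG=A+BJ$ on $\mathcal V_n$. Define $x$ and $u$ by \eqref{jet} together with $\ddot x(t)=\exp(Gt)x_n$ and $\ddot u=J\ddot x$. The residual $\rho=E\dot x-Ax-Bu$ satisfies
\[
\ddot\rho=0,\qquad \rho(0)=-(Ea+Ab)=0,\qquad \dot\rho(0)=Ex_n+Aa=0.
\]
Hence $\rho=0$, which proves the claim.

\textbf{Step 2: The rank conditions.}
Let $\mathscr B_e$ be the set of errors of all smooth complex-valued solutions of \eqref{sys} and \eqref{obs}. It is a vector space and is closed under differentiation. By (a) and (b), applied to real and imaginary parts, every $e\in\mathscr B_e$ tends to zero, and $e(0)=0$ implies $e=0$.

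The solution from Step~1 has $\eta(0)=\dot\eta(0)=0$, because $Ca=Cb=0$. Choosing $w(0)=0$ gives $\dot w(0)=0$ and $\hat z(0)=\dot{\hat z}(0)=0$. By linearity, for every complex $v\in\ker\Theta$ there is thus an $e\in\mathscr B_e$ with
\[
e(0)=-K_0v,\qquad \dot e(0)=K_1v.
\]
If $K_0v=0$, then $e=0$, and so $K_1v=0$. This proves \eqref{H1} and the inclusion $\ker\Gamma\subseteq\ker\Omega(\lambda)$. Conversely, let $\lambda\in\Cp$ and $v\in\ker\Omega(\lambda)$. Then $\dot e-\lambda e\in\mathscr B_e$ vanishes at $0$, hence everywhere. So $e(t)=\exp(\lambda t)e(0)$, and decay forces $K_0v=0$. Thus $\ker\Omega(\lambda)=\ker\Gamma$, which proves \eqref{H2}.
\end{proof}

\begin{remark}
Remark~5 of \cite{JBT23} offers an example against the necessity of \eqref{H1}. The conflict with Theorem~\ref{thm:conv} is explained by a decimal coefficient. The system proposed there as an observer has the error
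\[
e(t)=\begin{bmatrix}1&c\end{bmatrix}\exp(A_0t)\,d,\qquad A_0=\begin{bmatrix}-3&1\\2&-1\end{bmatrix},\qquad c=1.366,
\]
with $d\in\R^2$ arbitrary. For $d=(-c,1)$ we find $e(0)=0$ and $\dot e(0)=1+2c-2c^2=8.8\cdot10^{-5}\neq0$, so (b) fails. For the nearby value $c=(1+\sqrt3)/2=1.36602\ldots$ we have $\dot e=(\sqrt3-2)e$. Then (a) and (b) hold, and so do both rank conditions, by Theorem~\ref{thm:conv}.
\end{remark}

\section{Numerical illustration}

\begin{example}
Example~2 of \cite{JBT23} has the coefficients
\[
E=\begin{bmatrix}1&0&0&0\\0&0&0&1\\0&1&0&0\\0&0&0&0\end{bmatrix},\quad
A=\begin{bmatrix}-1&0&0&0\\0&1&0&0\\0&0&-1&0\\0&0&0&1\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1\\0\end{bmatrix},\quad
C^\top=\begin{bmatrix}0\\1\\0\\0\end{bmatrix},\quad
K^\top=\begin{bmatrix}1\\0\\1\\1\end{bmatrix}.
\]
Identity \eqref{key} holds with $N=-1$, $X_3=X_4=0$ and
\begin{gather*}
X_0=\left[\begin{array}{cccc|cccc|cccc}0&0&0&0&0&0&0&-1&0&1&0&1\end{array}\right],\\
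X_1=\begin{bmatrix}0&-1&-1&1\end{bmatrix},\qquad
X_2=\begin{bmatrix}1&0&1&-1\end{bmatrix}.
\end{gather*}
Hence $L=M=\begin{bmatrix}1&0\end{bmatrix}$, and \eqref{zeq} reads $\dot z=-z+u+\dot u$. The observer \eqref{ourobs} is $\dot w=-w$, $\hat z=w+u$. It coincides with the one obtained in \cite{JBT23} by staircase reduction.
\end{example}

\section{Conclusion}

The rank conditions of \cite{JBT23} yield the identity $K_1+NK_0=X\Theta$ with $N$ stable, and a functional ODE observer can be read off from $X$ and $N$ without transforming the descriptor system. The same conditions are necessary, so they characterize the existence of observers in the sense of Definition~\ref{def:obs}. The necessity proof relies on property (b) and does not apply to estimators that satisfy only (a).

\end{document}
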